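# BYZANTINE CLIENTS IN MULTI-TIER FEDERATED LEARNING: EXACT BREAKDOWN POINT AND MINIMAX RATES

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-tier federated learning in which the features are divided among $N$ silos, each silo divides the samples among its clients, and a fraction $\alpha$ of the clients of every silo is Byzantine. With one silo and i.i.d. data, the harm done by a Byzantine minority vanishes as the clients collect more samples. We show that this can fail with several silos, and we determine exactly when, for every assignment of samples to clients and every calibrated convex margin loss. If all silos divide the samples in the same way, the breakdown point is $1/(2\min\{N,d\})$, where $d\le\infty$ is the polynomial degree of the loss.

Beyond this point an error floor appears, but it does not grow with $N$ or the dimension, even when every sample is corrupted. With $m$ samples per client and features of bounded second moment, the minimax excess risk is $\Theta(\sqrt{\alpha/m}+\alpha^2)$ for smooth Lipschitz losses and $\Theta(\sqrt{\alpha/m}+\alpha)$ for the hinge loss. A polynomial-time federated algorithm attains the floor $\alpha^2$. For bounded features, the floor is $\Theta(\alpha/\log(1/\alpha))$ for the hinge loss and $e^{-\Theta(1/\alpha)}$ for the logistic loss.

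**Index Terms:** vertical federated learning, Byzantine robustness, breakdown point, minimax rates

## 1. INTRODUCTION

The records of one person are often spread over several organizations, and each organization keeps its records at many sites. Das and Patterson [1] modeled this situation as a two-tier network. Each silo owns a block of features, and its samples are divided among clients attached to a hub. Their algorithm, Tiered Decentralized Coordinate Descent (TDCD), averages client updates within each silo and exchanges partial predictions between silos. Its analysis [1, 2] assumes that every client is honest.

For horizontally partitioned i.i.d. data, that assumption can be removed. Robust aggregation tolerates any fixed fraction $\alpha<1/2$ of Byzantine clients, with an error that vanishes as the local datasets grow [3, 4, 5]. Error floors arise there when honest clients have different objectives [6, 7].

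It is natural to expect the same guarantee when every hub has an honest majority. However, a client that lies about its partial predictions also distorts the gradients of honest clients in other silos. When $\alpha N\ge1$, the Byzantine clients can touch every sample.

Earlier defenses for vertical learning [8, 9] treat one tier, in which an entire party is malicious. The spread of a few bad entries over most rows is known in statistics as cellwise contamination [10, 11]. Our lower bounds are closest to work on learning from a few attributes per example [12, 13, 14]. There, parity hides information from partial views, least squares remains learnable, and the hinge loss has a precision limit. Logistic regression with randomly missing covariates is studied in [15]. In [12–15] the learner knows which entries are unavailable, whereas a hub does not know which clients lie. We know of no earlier breakdown point or minimax rate for Byzantine clients in the two-tier model.

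Our contributions are as follows:

1. We determine the minimax excess risk beyond the breakdown point, up to constants. The upper bound holds for any number of silos and any assignment of samples to clients.
2. We give a federated algorithm that attains the optimal floor for smooth losses.
3. We characterize exactly when the error can be driven to zero.
4. We determine the floor for bounded features under the hinge and logistic losses.

The proofs use several known ideas: the $2f$ indistinguishability argument of fault-tolerant optimization [7], minimum-distance estimation [16], gradients at perturbed points as inexact oracles [17], and distinct laws whose characteristic functions agree near zero [18].

## 2. SYSTEM MODEL AND PROBLEM FORMULATION

### 2.1. System Architecture and Training Data

There are $N$ silos, each with one hub and $K$ clients. The data consist of $M=Km$ independent samples from an unknown distribution. Silo $j$ owns a block of $D_j\ge1$ features and partitions the samples into sets $I_{1,j},\dots,I_{K,j}$ of size $m$. Its client $k$ stores block $j$ of the samples in $I_{k,j}$. We call this matrix the client's *tile*, $X_{k,j}$.

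The $N$ partitions form the *layout*, which is fixed and known to the hubs. The layout is *aligned* if $I_{k,j}=I_k$ for all $j$. The $N$ clients that hold $I_k$ then form *cohort* $k$.

As in [1], clients store the labels of their samples. We take labels in $\{\pm1\}$ and let each client multiply its rows by their labels. We write $x=(x_1,\dots,x_N)$ for a sample signed in this way, and $P$ for its law.

### 2.2. Loss Function

The prediction and the risk are
$$
s(\theta,x)=\sum_{j=1}^N\beta_j\langle\theta_j,x_j\rangle,\qquad \mathcal L_P(\theta)=\mathbb E_P\,\ell(s(\theta,x)).
$$
The model lies in $\Theta=\{\theta:\|\theta_j\|\le R\text{ for all }j\}$, where $R\ge1$. The known weights $\beta_j\ge0$ sum to one. They record the relative scales of the silos, so that each feature block can be normalized to unit size.

Examples are the square loss $(1-s)^2$, the logistic loss $\log(1+e^{-s})$, and the hinge loss $(1-s)_+$.

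### 2.3. Byzantine Clients

An adversary sees all the data, chooses at most $f$ clients in each silo, and controls their messages. We assume $1\le f\le K/2$ and put $\alpha=f/K$. The hubs are honest. The minimax excess risk is
$$
\mathcal E=\inf_{\text{protocols}}\ \sup_{P,\ \text{adversary}}\ \mathbb E\Big[\mathcal L_P(\hat\theta)-\min_\Theta\mathcal L_P\Big].
$$
Protocols output $\hat\theta\in\Theta$ and may use unlimited communication and computation.

A *mask of size $b$* is a set $A$ of clients with at most $b$ members in each silo. Let $S_i(A)$ be the set of silos in which sample $i$ is held by a member of $A$. A set $J$ of silos is a *cover* if some mask $A$ of size $2f$ satisfies $S_i(A)\cap J\ne\emptyset$ for every $i$. The *cover number* $q^*$ is the least size of a cover, or $\infty$ if there is none.

- Every layout has $q^*\ge1/(2\alpha)$, since $2f$ clients hold $2\alpha M$ samples.
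- An aligned layout has $q^*=\lceil1/(2\alpha)\rceil$ if $\alpha\ge1/(2N)$, and $q^*=\infty$ otherwise.
- If $N>\ln M/(2\alpha)$, every layout has $q^*\le1+\ln M/(2\alpha)$. Indeed, the best $2f$ clients of each new silo hold at least a fraction $2\alpha$ of the samples not yet covered.

## 3. PROPOSED ALGORITHM

Algorithm 1, Tiered Descent with Block Repair (TDBR), is designed for aligned layouts and smooth losses. As in TDCD, each hub keeps its own block of the model, and no raw features leave a client.

Three observations motivate it. First, a typical cohort has only an $O(\alpha)$ fraction of Byzantine members. The resulting errors in its predictions cost only $O(\alpha^2R^2)$ in objective value, provided all silos use the same residuals. Second, the false gradient blocks of such a cohort can be repaired by comparison with other cohorts. Third, the repaired gradients give accurate estimates of the risk. The hubs can therefore train one candidate per cohort and choose the best.

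---

**Algorithm 1: Tiered Descent with Block Repair (TDBR)**

*Preprocessing.* Each client marks a row if the rows of its tile with no larger norm have total squared norm above $4m$. It then sets the marked rows to zero.

*Exchange*$(\theta)$:

1. Hub $j$ sends $\theta_j$ to its clients. Client $k$ returns $\Phi_{k,j}=X_{k,j}\theta_j$. A missing reply, or one of norm above $2R\sqrt m$, is replaced by zero.
2. For $i\in I_k$, the hubs compute $\tilde s_i=\sum_j\beta_j\Phi^{(i)}_{k,j}$ and send $r_i=\ell'(\tilde s_i)$ to cohort $k$.
3. Client $k$ of silo $j$ returns $\tilde g_{k,j}=\frac1m\sum_{i\in I_k}r_ix^{(i)}_j$. A missing reply, or one of norm above $2$, is replaced by zero.
4. Hub $j$ selects the reply $\mu_j$ with the least total distance to its $K$ replies. It shares the numbers $d_{k,j}=\|\tilde g_{k,j}-\mu_j\|$ with the other hubs.
5. Let $\lambda_k$ be the least $\lambda\ge0$ with $\sum_{j:\,d_{k,j}>\lambda}\beta_j\le32\alpha$. Set $\hat g_{k,j}=\mu_j$ if $d_{k,j}>\lambda_k$, and $\hat g_{k,j}=\tilde g_{k,j}$ otherwise.
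6. Set $\hat L_k=\frac1m\sum_{i\in I_k}\big(\ell(\tilde s_i)-r_i\tilde s_i\big)+\sum_j\beta_j\langle\hat g_{k,j},\theta_j\rangle$.

*Training.* For each cohort $k$:

7. Start from $\theta^0=0$. For $t=0,\dots,T-1$, run Exchange$(\theta^t)$, and let $\theta_j^{t+1}$ be the projection of $\theta_j^t-\frac{R}{2\sqrt T}\hat g_{k,j}$ onto the ball of radius $R$.
8. Let candidate $k$ be the average of $\theta^0,\dots,\theta^{T-1}$. Run Exchange at this candidate, and score it by the median of $\hat L_1,\dots,\hat L_K$.

*Output* the candidate with the lowest score.

---

## 4. CONVERGENCE ANALYSIS

We use the following assumptions.

**Assumption 1.** The loss is convex and differentiable at $0$, with $\ell'(0)<0$.

**Assumption 2.** The loss is nonnegative and $1$-Lipschitz.

**Assumption 3.** The features satisfy $\mathbb E_P\|x_j\|^2\le1$ for every $j$.

For convex losses, Assumption 1 is equivalent to classification calibration [19]. We call $\ell$ *smooth* if $\ell'$ is $1$-Lipschitz. All proofs are in Appendix A.

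**Theorem 4.1 (Minimax rate).** *Let Assumptions 1–3 hold. Put $\kappa=2$ if $\ell$ is smooth and $\kappa=1$ if $\ell$ is the hinge loss. The following hold with constants $c,C>0$ that depend only on $\ell$.*

*(a) For every $N$, every layout and all weights,*
$$
\mathcal E\le C\min\Big\{1,\ R\sqrt{\alpha/m}+(\alpha R)^\kappa\Big\}.
$$

*(b) For an aligned layout with equal weights and $\alpha\ge1/(2N)$,*
$$
\mathcal E\ge c\min\Big\{1,\ R\sqrt{\alpha/m}+(\alpha R)^\kappa\Big\}.
$$

*(c) For any layout with $q^*<\infty$, and weights uniform on a smallest cover,*
$$
\mathcal E\ge c\min\Big\{1,\ R\sqrt{\alpha/m}+(R/q^*)^\kappa\Big\}.
$$

For $N=1$ and $\alpha\le1/4$, the same proof gives the rate $\min\{1,R\sqrt{\alpha/m}\}$. The term $(\alpha R)^\kappa$ is therefore the price of the vertical partition. By (c), when $N>\ln M/(2\alpha)$, no layout improves the worst case over weights by more than a factor $O(\log^\kappa M)$.

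The attacks in our lower bounds choose their clients in advance, forge their tiles once, and then follow the protocol. Checking that clients compute correctly cannot stop them.

The estimator behind (a) collects the tiles and is not computationally efficient. For smooth losses and aligned layouts, TDBR reaches the same floor in polynomial time.

**Theorem 4.2 (Convergence of TDBR).** *Let Assumptions 1–3 hold, with a smooth loss, an aligned layout and $\alpha\le1/8$. For an absolute constant $C$, the output of TDBR satisfies*
$$
\mathbb E\Big[\mathcal L_P(\hat\theta)-\min_\Theta\mathcal L_P\Big]\le\frac{2R}{\sqrt T}+C\Big(\frac R{\sqrt m}+\alpha^2R^2\Big).
$$

In the setting of Theorem 4.1(b), this is minimax optimal when $\alpha R\le1$ and $T,m\ge\alpha^{-4}R^{-2}$.

We next ask when unlimited data remove the error. Fix a layout and the dimensions, and replace each sample by $n$ independent samples held by the same clients. Restrict $P$ to bounded features, $\|x_j\|\le1$. Let $\mathcal E_\infty$ be the limit superior of the minimax excess risk as $n\to\infty$.

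**Theorem 4.3 (Exact breakdown point).** *Let Assumption 1 hold and let all weights be positive. Let $d$ be the degree of $\ell$ on $[-R,R]$, with $d=\infty$ if it is not a polynomial there. For every layout,*
$$
\mathcal E_\infty=0\quad\Longleftrightarrow\quad\min\{N,d\}<q^*.
$$
*For an aligned layout, this condition is $\alpha<1/(2\min\{N,d\})$.*

Thus, with $N\ge2$ aligned silos, least squares tolerates every $\alpha<1/4$, while logistic regression tolerates only $\alpha<1/(2N)$.

Alignment is the worst layout in this respect. If every choice of one client per silo shares a sample, then $q^*=\infty$ for all $\alpha<1/2$. However, by Sec. 2.3, any layout with $q^*=\infty$ needs at least $e^{2\alpha N}$ samples.

Bounded features make the floor smaller than in Theorem 4.1, by an amount that depends strongly on the loss.

**Theorem 4.4 (Floors for bounded features).** *Consider an aligned layout with equal weights, $\alpha\ge1/(2N)$ and $R\ge8$. With constants that depend only on $R$,*
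$$
\frac{c\,\alpha}{\log(1/\alpha)}\le\mathcal E_\infty\le\frac{C\alpha}{\log(1/\alpha)}\quad\text{(hinge)},\qquad ce^{-C/\alpha}\le\mathcal E_\infty\le Ce^{-c/\alpha}\quad\text{(logistic)}.
$$

## 5. CONCLUSION

An honest majority in every silo does not guarantee consistent learning in a two-tier network, even with i.i.d. data. We characterized when consistency is possible, found the minimax rate beyond that point, and gave a federated algorithm with the optimal floor for smooth losses.

Two questions remain open. One is the exact finite-sample rate below the breakdown point. The other is whether an efficient algorithm can attain the full rate of Theorem 4.1(a) on arbitrary layouts.

## A. PROOFS OF THE THEOREMS AND SUPPORTING LEMMAS

### A.1. Notation

For a set $S$ of silos, let $\beta(S)=\sum_{j\in S}\beta_j$, and let $\theta^S$ be $\theta$ with the blocks in $S$ set to zero. Write
$$
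\langle g,v\rangle_\beta=\sum_j\beta_j\langle g_j,v_j\rangle,\qquad |v|_\beta=\sum_j\beta_j\|v_j\|.
$$
Under Assumption 3, Minkowski's inequality gives $\mathbb E\,s(v,x)^2\le|v|_\beta^2$. Hence a $1$-Lipschitz loss has a risk that is $1$-Lipschitz for $|\cdot|_\beta$. For a smooth convex loss,
$$
0\le\mathcal L_P(\theta+v)-\mathcal L_P(\theta)-\langle\nabla\mathcal L_P(\theta),v\rangle_\beta\le\tfrac12|v|_\beta^2,\tag{1}
$$
where $\nabla\mathcal L_P(\theta)$ has blocks $\mathbb E[\ell'(s(\theta,x))x_j]$.

The norm $\|\cdot\|_\infty$ is the supremum over $\Theta$. A minimizer of $\mathcal L_Q$ has excess risk at most $2\|\mathcal L_P-\mathcal L_Q\|_\infty$ under $P$.

Two functions $F_\pm$ are *$\delta$-separated* if $(F_+-\min F_+)+(F_--\min F_-)\ge\delta$ everywhere. Two laws are $\delta$-separated if their risks are. All lower bounds use one feature per silo, with any others set to zero and all labels equal to $1$.

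### A.2. Supporting Lemmas

For a mask $A$, define
$$
\hat{\mathcal L}_A(\theta)=\frac1M\sum_i\ell\big(s(\theta^{S_i(A)},x^{(i)})\big),\qquad \mathcal L_{P,A}(\theta)=\frac1M\sum_i\mathcal L_P(\theta^{S_i(A)}).
$$
The first quantity does not involve the tiles in $A$.

**Lemma 1.** *Under Assumptions 2 and 3, let $Z_b$ be the maximum of $\|\hat{\mathcal L}_A-\mathcal L_{P,A}\|_\infty$ over masks of size $b$, computed on uncorrupted data. Then $\mathbb EZ_b\le4R(1+\sqrt b)/\sqrt M$.*

*Proof.* Let $\varepsilon_i$ be independent uniform signs. Symmetrization and the contraction inequality [20, Thm. 4.12], applied to $\ell-\ell(0)$, each cost a factor of two. They give
$$
\mathbb EZ_b\le\frac4M\,\mathbb E\sup_{A,\theta}\Big|\sum_i\varepsilon_i\,s(\theta^{S_i(A)},x^{(i)})\Big|.
$$
Put $W_{k,j}=\sum_{i\in I_{k,j}}\varepsilon_ix_j^{(i)}$. A mask removes at most $b$ of these vectors in each silo. By Cauchy–Schwarz, the supremum is at most
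$$
R\sum_j\beta_j\Big(\Big\|\sum_kW_{k,j}\Big\|+\Big(b\sum_k\|W_{k,j}\|^2\Big)^{1/2}\Big).
$$
Its expectation is at most $R\sqrt M(1+\sqrt b)$. ∎

The next lemma recovers a risk from its masked version.

**Lemma 2.** *Let $P,Q$ and $\ell$ satisfy Assumptions 1–3, and put $\Delta=\mathcal L_P-\mathcal L_Q$. Let $S$ be a random set with $\Pr(j\in S)\le p$ for every $j$. Suppose that $|\mathbb E\Delta(\theta^S)|\le\epsilon$ for all $\theta\in\Theta$. Then $\|\Delta\|_\infty\le\epsilon+2pR$. If $\ell$ is smooth and $p\le1/4$, then*
$$
\|\Delta\|_\infty\le2\epsilon+72p^2R^2.
$$

*Proof.* The first bound follows from the Lipschitz property and $\mathbb E\beta(S)\le p$.

For the second, (1) shows that the first-order Taylor remainder of $\Delta$ is at most $\frac12|v|_\beta^2$ in absolute value. Fix $\theta$, and split $\mathbb E[\Delta(\theta)-\Delta(\theta^S)]$ according to the event $H=\{\beta(S)>8p\}$.

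Since $\Pr(H)\le1/8$, this event contributes at most $\|\Delta\|_\infty/4$ in absolute value. Its complement contributes $\langle\nabla\Delta(\theta),v\rangle_\beta$, up to an error of $32p^2R^2$, where
$$
v=\mathbb E[(\theta-\theta^S)\mathbf 1_{H^c}].
$$
We have $v_j=p_j\theta_j$ with $0\le p_j\le p$, so $\theta-8v\in\Theta$. Expanding $\Delta(\theta-8v)$ around $\theta$ gives
$$
8\,|\langle\nabla\Delta(\theta),v\rangle_\beta|\le2\|\Delta\|_\infty+32p^2R^2.
$$
Together, these bounds give $|\Delta(\theta)|\le\epsilon+\frac12\|\Delta\|_\infty+36p^2R^2$. Take the supremum over $\theta$. ∎

We now prepare the lower bounds. Call disjoint sets of silos $J_1,\dots,J_q$ *attackable* if there are masks $A^+,A^-$ of size $f$ such that, for every sample $i$, some $J_r$ is contained in $S_i(A^+)$ or in $S_i(A^-)$. We use two examples.

- The singletons of a cover are attackable: split the mask of size $2f$ in two.
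- In an aligned layout, any $q=\lceil1/(2\alpha)\rceil$ disjoint sets are attackable. Divide the cohorts into $2q$ batches of at most $f$, and assign one batch to each pair of a set and a sign.

**Lemma 3.** *Let $J_1,\dots,J_q$ be attackable. Suppose that $P_\pm$ are $\delta$-separated and, for each $r$, have the same marginal outside $J_r$. Then every protocol has worst-case expected excess risk at least $\delta/2$.*

*Proof.* Give sample $i$ type $+$ if some $J_r\subseteq S_i(A^+)$, and type $-$ otherwise.

Under $P_+$, the adversary controls $A^+$. For each sample of type $+$, it redraws the blocks in the corresponding $J_r$ from their conditional law under $P_-$, given the other blocks. That sample now has law $P_-$. Under $P_-$, the adversary uses $A^-$ in the same way to give samples of type $-$ the law $P_+$.

The resulting datasets have the same distribution. The Byzantine clients then follow the protocol, so the output also has the same distribution in both cases. Its two expected excess risks sum to at least $\delta$. ∎

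The next lemma turns different risks into different minimizers.

**Lemma 4.** *Let Assumptions 1 and 2 hold. Let $\phi_\pm$ be convex and $G$-Lipschitz on $[-1,1]$. Suppose that $\phi_+-\phi_-$ changes by at least $\gamma|I|>0$ between the endpoints of an interval $I\subseteq[-1,1]$. Then there are $|a|\le1$ and $0\le\lambda\le\Lambda$ such that*
$$
F_\pm(t)=\phi_\pm(t)+\lambda\ell(at)
$$
*are $c\gamma^2|I|$-separated. Here $c>0$ and $\Lambda$ depend only on $\ell$ and $G$.*

*Proof.* By symmetry, assume that the change is an increase. Choose $a_0\in(0,1]$ so that the slope of $\ell$ on $[-a_0,a_0]$ is at most $\ell'(0)/2$. Put $\Lambda=2G/(a_0|\ell'(0)|)$ and
$$
\Psi(t)=\phi_+(t)+\phi_-(t)+\Lambda\ell(a_0t)+\Lambda\ell(-a_0t).
$$
The right derivative $\Psi'$ is nondecreasing and varies by at most $G'=4(G+\Lambda)$.

Cut $I$ into $n=\lceil4G'/\gamma\rceil\le5G'/\gamma$ equal open pieces. On each piece, let $D$ be the mean of $\phi_+'-\phi_-'$, and let $O$ be the oscillation of $\Psi'$. The values of $D$ sum to at least $n\gamma$, and those of $O$ sum to at most $G'$. Hence some piece $(t_1,t_2)$ has $D-2O\ge\gamma/2$.

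Choose $a=\pm a_0$ and $\lambda\in[0,\Lambda]$ so that $F_+'+F_-'$ has mean zero on this piece. There, $F_\pm'$ has mean $\pm D/2$ and oscillation at most $O$. Thus $F_+'\ge\gamma/4$ and $F_-'\le-\gamma/4$ on the piece. By convexity, the two excesses at any $t$ sum to at least
$$
\tfrac\gamma4\big[(t-t_1)_++(t_2-t)_+\big]\ge\frac{\gamma|I|}{4n}.\qquad∎
$$

**Lemma 5.** *Let Assumptions 1 and 2 hold, and let $J_1,\dots,J_q$ be attackable with $\beta(J_r)\ge1/(2q)$. Let $Y^\pm\in\mathbb R^q$ be exchangeable random vectors whose laws agree after any one coordinate is deleted. Suppose that*
$$
\phi_\pm(t)=\mathbb E\,\ell\Big(t\sum_rY_r^\pm\Big)
$$
*satisfy the hypotheses of Lemma 4. With $c=c(\ell,G)>0$, the following hold.*

*(i) If $\mathbb E(Y_r^\pm)^2\le v$, then $\mathcal E\ge c\gamma^2|I|\min\{1,R^2/(q^2v)\}$ under Assumption 3.*

*(ii) If $|Y_r^\pm|\le R/(2q)$ and $R\ge2$, then $\mathcal E_\infty\ge c\gamma^2|I|$.*

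*Proof.* Take $a,\lambda,\Lambda$ from Lemma 4, and let $\tau\in(0,1]$. Let $z$ equal $Y^\pm$ with probability $\tau/(1+\Lambda)$, equal $(a/q,\dots,a/q)$ with probability $\tau\lambda/(1+\Lambda)$, and equal zero otherwise. Define $P_\pm$ by
$$
x_j=\frac{z_r}{R\,\beta(J_r)}\quad(j\in J_r),
$$
with $x_j=0$ in all other silos. These laws agree outside each $J_r$.

The prediction is $\sum_rt_rz_r$, where $(t_r)$ ranges over $[-1,1]^q$ as $\theta$ ranges over $\Theta$. By exchangeability and convexity, replacing all $t_r$ by their average $t$ increases neither risk. The risks then equal $\tau F_\pm(t)/(1+\Lambda)$ plus a constant. Hence $P_\pm$ are $c\tau\gamma^2|I|$-separated, and Lemma 3 applies.

Finally, $|x_j|\le2q|z_r|/R$. For (i), the choice $\tau=\frac14\min\{1,R^2/(q^2v)\}$ gives $\mathbb Ex_j^2\le1$. For (ii), the choice $\tau=1$ gives $|x_j|\le1$. ∎

The main construction splits a number into $q$ small shares. Its two possible laws cannot be distinguished when any one share is hidden.

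**Lemma 6.** *There are absolute constants $V\ge1\ge\gamma_0>0$ with the following property. For every $q\ge1$, there are two exchangeable, centrally symmetric laws of $\zeta\in\mathbb R^q$ that agree after any one coordinate is deleted, and for which $u=\sum_r\zeta_r$ satisfies*
$$
\mathbb E_\pm u^2\le V,\qquad\mathbb E_-|u|-\mathbb E_+|u|\ge\gamma_0.
$$
*We may additionally require either (i) $\mathbb E_\pm\zeta_r^2\le V$ or (ii) $|\zeta_r|\le V\log(2q)$.*

*Proof.* It suffices to treat all $q\ge q_0$ for some absolute $q_0$. For smaller $q$, use $q_0q$ coordinates, add them in groups of $q_0$, and enlarge $V$.

*Construction.* Let $w$ be the probability density proportional to $(\sin(u/4)/u)^4$. It has finite variance, and its characteristic function is nonnegative and supported on $[-1,1]$. Hence
$$
w(u)\cos3u=\int\nu(\xi)e^{i\xi u}\,d\xi
$$
for an even function $\nu\ge0$ supported on $2\le|\xi|\le4$.

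For (i), let $\omega=w$. For (ii), let $\omega$ be the density of a sum of $2\lceil2\log_2q\rceil$ independent uniform variables on $[-1,1]$. In both cases the characteristic function $\hat\omega$ is nonnegative, and it is at most $q^{-4}$ on the support of $\nu$. Define
$$
k(\zeta)=\int\nu(\xi)\prod_{r=1}^q\big(e^{i\xi\zeta_r}-\hat\omega(\xi)\big)\,d\xi.
$$
This function is real, even and symmetric. It integrates to zero against $\omega$ in each coordinate. Moreover,
$$
e_q:=\sup_\zeta|k(\zeta)-w(u)\cos3u|\le w(0)\big((1+q^{-4})^q-1\big)=O(q^{-3}),
$$
and $e_q=0$ in case (i). Take the densities
$$
p_\pm(\zeta)\ \propto\ \big(w(u)+e_q\pm k(\zeta)\big)\prod_r\omega(\zeta_r).
$$
They are nonnegative, have the same normalizing constant, and agree after any coordinate is integrated out.

*Moments.* Let $\rho$ be the $q$-fold convolution of $\omega$. Its variance $\sigma^2$ tends to infinity and is $O(q\log q)$. Since $\hat\rho\ge0$, we have $\rho\le\rho(0)$.

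The local limit theorem [18] states that standardized sums of i.i.d. variables with finite variance and integrable characteristic function have densities converging uniformly to the normal density. We apply it to $w$, or to pairs of uniform variables. It gives $\rho(0)\asymp1/\sigma$ and $\rho(u)/\rho(0)\to1$ for each $u$. Since $e_q\sigma^2=o(\rho(0))$, dominated convergence yields
$$
\mathbb E_\pm|u|^l\longrightarrow\int|u|^l\,w(u)(1\pm\cos3u)\,du\qquad(l=1,2).
$$
This bounds the second moments. The identity
$$
|u|=\frac1\pi\int_{\mathbb R}\frac{1-\cos\xi u}{\xi^2}\,d\xi\tag{2}
$$
shows that $\mathbb E_-|u|-\mathbb E_+|u|$ tends to $4\int\nu(\xi)\xi^{-2}d\xi>0$.

Property (ii) holds by construction. In case (i), the variables $\zeta_1,\dots,\zeta_q,-u$ are exchangeable under $(p_++p_-)/2$. Hence $\mathbb E_\pm\zeta_r^2\le\mathbb E_+u^2+\mathbb E_-u^2$. ∎

### A.3. Proof of Theorem 4.1

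**Upper bound.** The hubs ask for all tiles. For a law $Q$ satisfying Assumption 3 and a mask $\hat A$ of size $f$, they compute from the reported data
$$
\operatorname{dev}(Q,\hat A)=\max\big\{\|\hat{\mathcal L}_A-\mathcal L_{Q,A}\|_\infty:\ A\supseteq\hat A,\ A\text{ of size }2f\big\}.
$$
They choose a pair within $R/\sqrt M$ of the infimum and output a minimizer of $\mathcal L_Q$. The choice can be made measurably from a countable family whose risks are dense.

Let $A^*$ be the Byzantine clients. Masks containing $A^*$ use only honest tiles, so $\operatorname{dev}(P,A^*)\le Z_{2f}$. The mask $A=A^*\cup\hat A$ appears in both maxima. Therefore
$$
\|\mathcal L_{P,A}-\mathcal L_{Q,A}\|_\infty\le\epsilon:=2Z_{2f}+R/\sqrt M.
$$
Since $f/M=\alpha/m$, Lemma 1 gives $\mathbb E\epsilon\le21R\sqrt{\alpha/m}$.

Apply Lemma 2 to $S=S_i(A)$, with $i$ uniform and $p=2\alpha$. This bounds the expected excess risk by $C(R\sqrt{\alpha/m}+(\alpha R)^\kappa)$, provided that $\alpha\le1/8$ in the smooth case. The output $\theta=0$ has excess risk at most $\ell(0)$. This gives the minimum with $1$, and it also covers $\alpha>1/8$ because $R\ge1$. Part (a) follows.

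When $N=1$, we have $\mathbb E\Delta(\theta^S)=\Pr(S=\emptyset)\Delta(\theta)$. For $\alpha\le1/4$ this gives $\|\Delta\|_\infty\le2\epsilon$, with no floor.

**The statistical term.** The following argument works for every layout and all weights. Put
$$
\eta=\frac f{2M},\qquad\tau=\min\{1,R\sqrt\eta\},\qquad b=\tau/\eta.
$$
Apply Lemma 4 to $\phi_+(t)=\ell(-bt)/b$ and $\phi_-(t)=\ell(0)/b$, with $G=1$, $I=[0,1]$ and $\gamma=|\ell'(0)|$.

Let every silo hold the same feature $z/R$. Under $P_+$, let $z$ equal $-b$ with probability $\eta/(1+\Lambda)$, equal $a$ with probability $\tau\lambda/(1+\Lambda)$, and equal zero otherwise. Obtain $P_-$ by moving the first of these masses to zero. The second moments are at most
$$
\frac{\tau^2/\eta+\Lambda}{(1+\Lambda)R^2}\le1.
$$
The risks are $\tau F_\pm/(1+\Lambda)$ plus a constant, so the laws are $c\tau$-separated.

Under $P_+$ there is no attack. Under $P_-$, the adversary selects each sample independently with probability
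$$
\frac{\eta}{(1+\Lambda)P_-(z=0)}\le\eta.
$$
It controls all clients holding a selected sample, and changes selected zeros to $-b$. This would produce exactly the law $P_+$. If more than $f$ samples are selected, it does nothing instead. By Markov's inequality, that happens with probability at most $1/2$.

The two datasets are thus within total variation distance $1/2$. Separation gives $\mathcal E\ge c\tau/4$.

**The floor.** For (b), take $q=\lceil1/(2\alpha)\rceil\le\min\{N,1/\alpha\}$ disjoint sets of $\lfloor N/q\rfloor$ silos. For (c), take the $q=q^*$ singletons of the cover. In both cases the sets are attackable and have weight at least $1/(2q)$. It remains to show that $\mathcal E\ge c\min\{1,(R/q)^\kappa\}$. Let $\zeta$ come from Lemma 6(i).

*Smooth losses.* Assumptions 1 and 2 imply that
$$
\ell(s)=b_1s+b_2|s|+o(|s|)\qquad(|s|\to\infty),
$$
with $b_2>0$. Since $u$ has mean zero and bounded second moment,
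$$
\mathbb E_-\ell(hu)-\mathbb E_+\ell(hu)\ge b_2\gamma_0h-o(h)\qquad(h\to\infty),
$$
uniformly in $q$. Fix $h=h(\ell)$ so that this difference is at least $1$. Apply Lemma 5(i) to $Y=h\zeta$, with $I=[0,1]$, $\gamma=1$, $G=h\sqrt V$ and $v=h^2V$. This gives the claim.

*Hinge loss.* Put $C_0=V/\gamma_0$. For $0<h\le1/(2C_0)$, take
$$
Y_r=2/q+h\zeta_r,\qquad\phi_\pm(t)=\mathbb E_\pm\big(1-t(2+hu)\big)_+.\tag{3}
$$
These functions are $(2+\sqrt V)$-Lipschitz. At $t=1/2$ they equal $\frac h4\mathbb E_\pm|u|$, and so differ by at least $h\gamma_0/4$. At $t=1/2+C_0h$,
$$
0\le\phi_\pm(t)\le h\,\mathbb E_\pm(|u|-2C_0)_+\le\frac{hV}{8C_0}=\frac{h\gamma_0}8.
$$
Thus Lemma 4 applies with $|I|=C_0h$ and the absolute constant $\gamma=\gamma_0/(8C_0)$.

Choose $h=\min\{1,R/q\}/(2C_0)$. Then $\mathbb EY_r^2\le(2+\sqrt V)^2R^2/q^2$, and Lemma 5(i) gives $\mathcal E\ge ch$.

Combining the floor with the statistical term proves (b) and (c). ∎

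### A.4. Proof of Theorem 4.2

Write $\mathcal L=\mathcal L_P$. For the analysis, apply the preprocessing to every true tile, including those of Byzantine clients. Denote the resulting samples by $\bar x^{(i)}$. Every processed tile has squared Frobenius norm at most $4m$, so honest replies pass the tests in steps 1 and 3.

**Sampling error.** Condition on a row having norm $t\le\sqrt m$. It is marked only if the other rows of norm at most $t$ have total squared norm above $3m$. That total has mean at most $m$ and variance at most $mt^2$. By Chebyshev's inequality, the probability of marking is at most $t/\sqrt m$. This bound is trivial for $t>\sqrt m$. Hence
$$
\mathbb E\|x_j^{(i)}-\bar x_j^{(i)}\|\le1/\sqrt m.
$$
Let $\mathcal L_k$ be the empirical risk of cohort $k$ on the processed data. Put $\epsilon_k=\sup_{2\Theta}|\mathcal L_k-\mathcal L|$, and let $\bar\epsilon$ be the average of the $\epsilon_k$. Lemma 1 with $b=0$ and radius $2R$ gives $\mathbb E\bar\epsilon\le10R/\sqrt m$.

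**Good cohorts.** Let $B_k$ be the set of silos whose $k$th client is Byzantine, and put $a=16\alpha$. Call cohort $k$ *good* if $\beta(B_k)\le a$ and $\epsilon_k\le16\bar\epsilon$. By Markov's inequality, at least $7K/8$ cohorts are good. Put
$$
\delta=32\bar\epsilon+8a^2R^2.
$$
The remaining bounds hold for arbitrary Byzantine messages in every exchange.

**The effect of false predictions.** Fix an exchange at $\theta$ and a good cohort $k$. Define the affine function
$$
H_k(\theta')=\frac1m\sum_{i\in I_k}\Big[\ell(\tilde s_i)+r_i\big(s(\theta',\bar x^{(i)})-\tilde s_i\big)\Big].
$$
Its gradient has blocks $g_{k,j}=\frac1m\sum_{i\in I_k}r_i\bar x_j^{(i)}$. Honest clients return exactly these blocks.

Convexity gives $H_k\le\mathcal L_k$. The root mean square of $\tilde s_i-s(\theta,\bar x^{(i)})$ is at most $4R\beta(B_k)$, so smoothness gives $H_k(\theta)\ge\mathcal L_k(\theta)-8a^2R^2$. Consequently, $|H_k(\theta)-\mathcal L(\theta)|\le\delta$ and
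$$
\mathcal L(\theta')\ge\mathcal L(\theta)+\langle g_k,\theta'-\theta\rangle_\beta-\delta\qquad(\theta'\in2\Theta).\tag{4}
$$

Define the seminorm
$$
\|y\|_*=\max\Big\{\sum_j\beta_jt_j\|y_j\|:\ 0\le t_j\le R,\ \sum_j\beta_jt_j\le aR\Big\}.
$$
Let $g=\nabla\mathcal L(\theta)$. Compare (4) with (1) at $\theta'=\theta+v$, where $v\in\Theta$ and $|v|_\beta\le aR$. This gives
$$
\|g_k-g\|_*\le\delta+\tfrac12a^2R^2\le2\delta.\tag{5}
$$

**The reference blocks.** In silo $j$, let $\mathcal G$ index the honest clients in good cohorts. Since $\alpha\le1/8$, we have $|\mathcal G|\ge3K/4$. Among their replies, let $y$ be the closest to $g_j$. The choice of $\mu_j$ and the triangle inequality give
$$
(2|\mathcal G|-K)\|\mu_j-y\|\le2\sum_{k\in\mathcal G}\|g_{k,j}-y\|\le4\sum_{k\in\mathcal G}\|g_{k,j}-g_j\|.
$$
Therefore
$$
\|\mu_j-g_j\|\le\frac{10}K\sum_{k\text{ good}}\|g_{k,j}-g_j\|.
$$
By (5), $\|\mu-g\|_*\le20\delta$. Thus $\|g_k-\mu\|_*\le22\delta$ for every good $k$.

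**The repair.** Fix a good $k$. If $\lambda_k>0$, the blocks with $d_{k,j}\ge\lambda_k$ have weight above $2a$. The honest ones among them have weight above $a$. In all cases, therefore,
$$
aR\lambda_k\le\|g_k-\mu\|_*.
$$
The vectors $\hat g_k$ and $g_k$ differ only on Byzantine or replaced blocks, whose total weight is at most $3a$. On each such block,
$$
\|\hat g_{k,j}-g_{k,j}\|\le\|\mu_j-g_{k,j}\|+\lambda_k\mathbf 1\{j\in B_k\}.
$$
Taking $t_j=R/3$ on these blocks in the definition of $\|\cdot\|_*$, we obtain
$$
R\,|\hat g_k-g_k|_\beta\le3\|g_k-\mu\|_*+aR\lambda_k\le88\delta.
$$
Hence (4) holds on $\Theta$ with $\hat g_k$ and $177\delta$ in place of $g_k$ and $\delta$. Also, $|\hat L_k-\mathcal L(\theta)|\le89\delta$.

**Training and selection.** Every repaired block has norm at most $2$. Let $\theta^*$ minimize $\mathcal L$. Expanding $\|\theta_j^{t+1}-\theta_j^*\|^2$ and telescoping gives
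$$
\frac1T\sum_{t<T}\langle\hat g_k^t,\theta^t-\theta^*\rangle_\beta\le\frac{2R}{\sqrt T}.
$$
The candidate of a good cohort thus has excess risk at most $2R/\sqrt T+177\delta$.

Good cohorts form a majority, so every candidate's score is within $89\delta$ of its risk. The output therefore has excess risk at most $2R/\sqrt T+355\delta$. Taking expectations completes the proof. ∎

### A.5. Proof of Theorem 4.3

Call two laws with bounded features *confusable* if some mask $A$ of size $2f$ has the following property: for every $i$, the laws have the same marginal outside $S_i(A)$.

**Lemma 7.** *We have $\mathcal E_\infty\le2\sup\|\mathcal L_P-\mathcal L_Q\|_\infty$, where the supremum is over confusable pairs.*

*Proof.* Each original index $i$ now represents $n$ samples. Given a law $Q$ and a mask $\hat A$ of size $f$, compare the reported empirical law of these samples outside $S_i(\hat A)$ with the corresponding marginal of $Q$. Choose $(Q,\hat A)$ to minimize the largest of these $1$-Wasserstein distances, and output a minimizer of $\mathcal L_Q$.

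Let $\epsilon_n$ be the largest distance between $P$ and one of the uncorrupted empirical laws. The support is a fixed compact set, so $\mathbb E\epsilon_n\to0$ uniformly in $P$. The true pair $(P,A^*)$ achieves a value of at most $\epsilon_n$. Hence, for every $i$, the marginals of $P$ and $Q$ outside $S_i(A^*\cup\hat A)$ are within $2\epsilon_n$.

There are finitely many masks, the space of laws is compact, and $P\mapsto\mathcal L_P$ is continuous for $\|\cdot\|_\infty$. As the tolerance tends to zero, the largest risk difference among such pairs therefore tends to the supremum in the statement. ∎

**Sufficiency.** A set of fewer than $q^*$ silos is not a cover, so it is disjoint from some $S_i(A)$. Confusable laws agree on every such set. If $q^*=\infty$, they are equal. Otherwise, they have the same moments of degree below $q^*$, and Lemma 7 gives
$$
\mathcal E_\infty\le4\inf_{\deg\varphi<q^*}\ \sup_{|s|\le R}|\ell(s)-\varphi(s)|,\tag{6}
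$$
where $\varphi$ ranges over polynomials. The right side vanishes if $d<q^*$.

**Necessity.** Suppose that $q=q^*\le\min\{N,d\}$, and let $J$ be a cover of size $q$. There are $|s_0|<R$ and $0<h\le(R-|s_0|)\min_j\beta_j$ with
$$
\sum_{\varepsilon\in\{\pm1\}^J}\Big(\prod_j\varepsilon_j\Big)\,\ell\Big(s_0+h\sum_j\varepsilon_j\Big)\ne0.
$$
Otherwise, dividing by $(2h)^q$ and letting $h\to0$ would show that the $q$th distributional derivative of $\ell$ vanishes on $(-R,R)$. That would give $d<q$.

Put $x_j=s_0/R+h\varepsilon_j/(R\beta_j)$ for $j\in J$, and $x_j=s_0/R$ elsewhere. Under $P_\pm$, let $\varepsilon$ be uniform subject to $\prod_j\varepsilon_j=\pm1$. These laws have bounded features and agree outside each silo of $J$.

Their risks agree at $0$ and differ at $(R,\dots,R)$. Since the risks are Lipschitz, they are differentiable with different gradients at some interior point $\theta^0$. Let $\bar g$ be the average of these two Euclidean gradients.

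Consider the sample with coordinates $t\bar g_j/\beta_j$. Its loss is $\ell(t\langle\bar g,\theta\rangle)$. By Assumption 1, we can choose $t>0$ so small that its features are at most $1$, and so that this loss is differentiable at $\theta^0$ with gradient a negative multiple of $\bar g$.

Mix this sample into both laws, in the common proportion that cancels $\bar g$. The new risks have opposite, nonzero gradients at $\theta^0$. They have no common minimizer, since the direction from $\theta^0$ to it would be a strict descent direction for both. By compactness, they are $\delta$-separated for some $\delta>0$. Lemma 3 applies for every $n$ and gives $\mathcal E_\infty\ge\delta/2$.

The statement for aligned layouts follows from the value of $q^*$ in Sec. 2.3. ∎

### A.6. Proof of Theorem 4.4

**Lower bounds.** Use the attackable sets from the proof of Theorem 4.1(b), so that $q\le1/\alpha$.

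For the hinge loss, use (3) with the shares of Lemma 6(ii). Take $h=c/(q\log2q)$, with $c$ so small that $h\le1/(2C_0)$ and $|Y_r|\le4/q\le R/(2q)$. Lemma 5(ii) gives $\mathcal E_\infty\ge c'h$.

For the logistic loss, take $Y_r=(\varepsilon_{2r-1}+\varepsilon_{2r})/q$, where the $2q$ signs are uniform subject to having product $\pm1$. The classical formula $\frac12\tanh\frac s2=\int_0^\infty\frac{\sin\xi s}{\sinh\pi\xi}\,d\xi$ integrates to
$$
\ell(s)=\log2-\frac s2+\int_0^\infty\frac{1-\cos\xi s}{\xi\sinh\pi\xi}\,d\xi.
$$
It follows that $\phi_+(0)=\phi_-(0)$ and
$$
|\phi_+(1)-\phi_-(1)|=2\int_0^\infty\frac{\sin^{2q}(\xi/q)}{\xi\sinh\pi\xi}\,d\xi\ge e^{-Cq}.
$$
The last step restricts the integral to $[q,2q]$. Lemma 5(ii), with $G=2$, gives the claim.

**Upper bound for the logistic loss.** By Bernstein's theorem [22, Thm. 8.2], a function analytic near $[-R,R]$ has degree-$n$ polynomial approximations with uniform error at most $Ce^{-cn}$. Apply (6) and $q^*\ge1/(2\alpha)$.

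**Upper bound for the hinge loss.** We may assume that $p:=4\alpha\le1/2$. Let $P,Q$ be confusable through $A$. Draw $S=S_i(A)$ with $i$ uniform, conditioned on $\beta(S)\le p$. This condition has probability at least $1/2$, so $\Pr(j\in S)\le p$ after conditioning.

Fix $\theta$, and put
$$
z_j=\beta_j\langle\theta_j,x_j\rangle/R,\qquad z_S=\sum_{j\in S}z_j,\qquad u=\sum_jz_j.
$$
Then $|z_j|\le\beta_j$ and $|u|\le1$. Up to an additive constant, $\ell(Ru)=\frac R2(|u-1/R|+|u-1|)$.

Call a function *visible* if it is a sum of bounded functions, each of which ignores the blocks in some possible value of $S$. Visible functions have the same mean under $P$ and $Q$. By Lemma 7, it suffices to approximate $|u-b|$, for $|b|\le1$, by a visible function with uniform error $O(p/\log(1/p))$.

*Approximating one frequency.* For fixed $z$, define
$$
\chi(\xi)=\mathbb E_Se^{-i\xi z_S},\qquad\chi_U(\xi)=\mathbb E_Se^{-i\xi z_{S\setminus U}},
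$$
where $U$ is an independent copy of $S$. Then
$$
|\chi(\xi)-\chi_U(\xi)|\le|\xi|\,\mathbb E_S\beta(S\cap U)\le|\xi|p^2.
$$
Put $\eta=p^{1/4}$. The map $\psi(y)=\bar y/\max\{|y|^2,\eta^2\}$ is $\eta^{-2}$-Lipschitz on $\mathbb C$. The function
$$
E_\xi=\mathbb E_U\big[e^{i\xi(u-z_U)}\psi(\chi_U(\xi))\big]
$$
is visible, because each term ignores $U$. Replacing $\chi_U$ by $\chi$ in this expression would give $e^{i\xi u}\min\{1,|\chi(\xi)|^2/\eta^2\}$. Therefore
$$
|E_\xi-e^{i\xi u}|\le\mathbf 1\{|\chi(\xi)|<\eta\}+|\xi|p^{3/2}.\tag{7}
$$

*Few frequencies are lost.* The function $F(\xi)=e^{ip\xi}\chi(\xi)$ is analytic and bounded by $1$ in the upper half-plane, and $F(iy)\ge e^{-2py}$. The Poisson–Jensen inequality for bounded analytic functions [21] states that
$$
\log|F(iy)|\le\frac1\pi\int_{\mathbb R}\frac{y\log|F(\xi)|}{\xi^2+y^2}\,d\xi.
$$
Divide by $y$ and let $y\downarrow0$. Monotone convergence gives $\int\xi^{-2}\log(1/|\chi(\xi)|)\,d\xi\le2\pi p$. Hence
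$$
\int_{\{|\chi|<\eta\}}\frac{d\xi}{\xi^2}\le\frac{8\pi p}{\log(1/p)}.\tag{8}
$$

*Combining the frequencies.* Represent $|u-b|$ by (2). Restricting the integral to $p^2\le|\xi|\le p^{-2}$ changes it by $O(p^2)$. On this range, replace $\cos\xi(u-b)$ by the real part of $e^{-i\xi b}E_\xi$. The resulting function is visible. By (7) and (8), its total error is
$$
O\Big(p^2+p^{3/2}\log\frac1p+\frac p{\log(1/p)}\Big)=O\Big(\frac p{\log(1/p)}\Big),
$$
uniformly in $z$. ∎
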